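# HOW MANY OBSERVATIONS MUST A COMPARISON-BASED PROCEDURE KEEP TO SELECT SMALL QUANTILES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large deviations rates for quantile selection have been derived for sample quantiles, whose computation requires storage proportional to the budget. We determine how much storage these rates need, for static allocations of $n$ independent observations and procedures that access observations only by comparing them. Let $\sigma_n=\log n/\log\log n$. A procedure that ranks one retained observation from each population can match the rate of Pasupathy, Szechtman, and Yücesan on every instance if and only if its storage $s_n$ satisfies $s_n/\sigma_n\to\infty$. If $s_n\le\sigma_n/101$, then among continuous instances with a common support it can have a positive rate for at most one of the possible answers. Comparisons across populations recover half of the rate with any storage tending to infinity. For a common quantile level $\alpha\ne1/2$ and $s_n\le\sigma_n/101$, they cannot guarantee more than the fraction $1/(2\max\{\alpha,1-\alpha\})$, which tends to one half for small quantiles.

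## 1 INTRODUCTION

Ranking and selection (R&S) procedures use a limited simulation budget to identify the best of several systems. The large deviations approach of Glynn and Juneja (2004) judges a procedure by the exponential rate at which its probability of incorrect selection vanishes. Pasupathy, Szechtman, and Yücesan (2010) obtained this rate for selecting the $m$ smallest of $d$ quantiles, and characterized the allocation that maximizes it.

Two obstacles separate that rate from an implementation. The first is that the best allocation is unknown; see Shin, Broadie, and Zeevi (2022) for quantiles and Goldberger (2026) for means. The second is particular to quantiles. A sample mean can be updated in one register, but a sample quantile requires linear storage if it is always to be exact (Munro and Paterson 1980). Simulation practice therefore uses summaries, such as that of Jain and Chlamtac (1985). Large deviations rates are decided by rare output sequences, and these may be the sequences on which a summary fails.

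Existing results do not settle whether the rate survives. For independent and identically distributed (IID) data, a constant number of stored values suffices at moderate confidence (Guha and McGregor 2009). Greenwald and Khanna (2001) guarantee rank error $\varepsilon n$ with $O(\varepsilon^{-1}\log n)$ stored observations. The randomized summary of Karnin, Lang, and Liberty (2016) gives the same bound at failure probability $e^{-cn}$. Cormode and Veselý (2020) proved a matching lower bound for deterministic comparison-based summaries. Their proof uses an adversarial order, which IID sampling may produce with probability as small as $1/n!$.

In this paper, we address the second obstacle for comparison-based procedures and static allocations. The critical storage is $\sigma_n=\log n/\log\log n$. Theorem 1 gives a necessary and sufficient condition for attaining the full rate by ranking retained observations. Theorem 2 shows what comparisons across populations can add.

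Both theorems rest on results about a single IID stream of large length $n$. For $(\log n)^{-1/20}\le\varepsilon\le1/21$, storage of order $\sigma_n/\varepsilon$ is sufficient and necessary for rank error $5\varepsilon n$ at all ranks with failure probability $\exp(-n(\log n)^{1/20})$. With $s\le\sigma_n/100$ stored observations, all of them end up in the extreme tails with probability at least $\exp(-O(ns^2/\log^2n))$.

Three ideas are borrowed. Our merging rule is modeled on the two-sided summary of Gribelyuk et al. (2024); we add a storage cap and the analysis for IID data. Recursing inside a gap between stored observations follows Cormode and Veselý (2020). Letting an apparent probability drift slowly over logarithmically many time scales follows Gong and Sellke (2023), who obtained an exponent of order $n/\log^2n$ for infinite-armed bandits.

Section 2 defines the problem. Sections 3 and 4 treat a single stream, and Section 5 returns to selection.

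## 2 PROBLEM DEFINITION

Fix integers $1\le m<d$ and levels $\alpha_i\in(0,1)$. An *instance* is a vector $F=(F_1,\dots,F_d)$ of distribution functions for which the $m$th and $(m+1)$st smallest of the quantiles $F_i^{-1}(\alpha_i)$ differ. Here $F_i^{-1}(u)=\inf\{x:F_i(x)\ge u\}$. Let $\mathscr A$ index the $m$ smallest quantiles and $\mathscr B$ the others.

Fix fractions $p_i>0$ that sum to one. Population $i$ supplies $n_i=\lfloor np_i\rfloor$ observations, and all observations are independent. Write IS for an incorrect selection. The *rate* of a sequence of procedures is $\liminf_n-n^{-1}\log P(IS)$.

We represent an observation as $F_i^{-1}(U)$ with $U$ uniform on $(0,1)$. Ties are broken by independent random labels, which within a population amounts to ordering the $U$'s. With $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$, define

$$G(F)=\min_{i\in\mathscr A,\,j\in\mathscr B}\ \inf\left\{p_i\,\mathrm{kl}(\alpha_i,u)+p_j\,\mathrm{kl}(\alpha_j,v):\ u,v\in(0,1),\ F_i^{-1}(u)\ge F_j^{-1}(v)\right\}.\tag{1}$$

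For continuous, strictly increasing $F_i$, this is the rate of Pasupathy, Szechtman, and Yücesan (2010) after a change of variables. We need the following form of their result.

**Proposition 1.** *Represent population $i$ by its order statistic of rank $r_i$, where $r_i/n_i\to\alpha_i$. Let IS occur when some representative from $\mathscr A$ is at least as large as some representative from $\mathscr B$. Then $-n^{-1}\log P(IS)\to G(F)$.*

*Proof.* The $r_i$th uniform order statistic is at most $u$ exactly when a Binomial$(n_i,u)$ variable is at least $r_i$. Binomial tail estimates therefore give a large deviations principle with rate function $p_i\,\mathrm{kl}(\alpha_i,\cdot)$, which is continuous on $(0,1)$ and infinite at the endpoints. Rate functions add over independent populations. The set in (1) is increasing in $u$ and decreasing in $v$, so each of its points is a limit of interior points. The upper and lower large deviations bounds thus agree for each pair $(i,j)$, and there are finitely many pairs. □

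An *$s$-procedure* reads observations one at a time and holds at most $s$ earlier ones. On each arrival it learns how the new observation compares with those held, and then chooses at most $s$ to keep. Its decisions may depend on the entire record of comparison outcomes and on an independent random seed. The record is free, so our lower bounds allow unlimited auxiliary memory.

A *ranking procedure with storage $s_n$* runs an $s_n$-procedure on each population separately. Each returns one observation that it holds at the end, and the $m$ smallest of these are selected. A tie at the cut counts as incorrect.

Throughout, $\ell=\log n$ and $\sigma_n=\ell/\log\ell$. In Sections 3 and 4 the stream consists of $n$ IID uniform variables, and $n$ exceeds an absolute constant.

## 3 SUFFICIENT STORAGE

**Proposition 2.** *Let $\ell^{-1/20}\le\varepsilon\le1$ and $s=\lceil250\sigma_n/\varepsilon\rceil$. There is a deterministic $s$-procedure with the following property. With probability at least $1-\exp(-n\ell^{1/20})$, for every $r\in\{1,\dots,n\}$ it can name a stored observation whose rank is within $5\varepsilon n$ of $r$.*

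Each stored observation $v$ carries its arrival time $b(v)$ and two counters $L(v)$ and $R(v)$, initially zero. Its weight is $\omega(v)=L(v)+R(v)+1$, and its age at time $t$ is $a(v)=t-b(v)$.

At time $t$, the new observation is stored if fewer than $s$ are held, and is *skipped* otherwise. The following merge and its mirror image are then repeated for as long as possible:

> If $v$ is the right neighbor of an older $u$, and $R(u)+\omega(v)\le\varepsilon a(u)$, discard $v$ and add $\omega(v)$ to $R(u)$.

Thus $L(v),R(v)\le\varepsilon a(v)$ at all times.

*Proof.* Put $\beta=\ell^{1/20}$ and $\theta=\varepsilon/(2\beta)$.

*Step 1: Bookkeeping.* Regard $L(v)$ and $R(v)$ as the sizes of two bags placed immediately to the left and right of $v$. A new observation is inserted between the bags of its neighbors. A merge moves $v$ and its bags into the bag of $u$ that faces $v$. A bag contains only observations younger than its owner, and no merge carries anything across a stored observation.

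For a stored $w$, let $E(w)$ be the set of observations placed to its left although they are larger. This set is fixed at time $b(w)$, and its members are older than $w$. It is empty if $w$ arrives with no left neighbor. If that neighbor is $z$, then $E(w)$ is contained in the union of $E(z)$ and the right bag of $z$. Induction gives

$$|E(w)|\le\varepsilon b(w).\tag{2}$$

We also need a refinement. Suppose $u<w$ are stored, $u$ is older than $w$, and nothing stored between them is older than $u$. Then

$$\text{at most }\varepsilon\,(b(w)-b(u))\text{ members of }E(w)\text{ arrived after }u.\tag{3}$$

The supposition already held at time $b(w)$. Otherwise the oldest observation then between $u$ and $w$ would have had no older neighbor since, and would still be stored. If $z=u$, then (3) follows from the bound on $R(u)$. If not, the pair $(u,z)$ satisfied the supposition at time $b(w)$. Induction on $b(w)$ then bounds the count by $\varepsilon(b(z)-b(u))+\varepsilon(b(w)-b(z))$.

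*Step 2: Crowded intervals.* Fix the end of time step $t$. Let $\nu_a$ be the empirical distribution of the last $a$ observations, including skipped ones. Call a stored $u$ *descending* if its right neighbor $v$ is younger. Let $w$ be the next stored observation after $v$, and let $u'$ be the nearest older one to the right of $u$. A missing observation is taken to be $+\infty$, with infinite age. We claim that

$$\nu_{a(u)}\big((u,u')\big)>\varepsilon,\qquad \nu_{a(u)}\big((u,w)\big)>\varepsilon\min\{1,a(w)/a(u)\}.\tag{4}$$

Since $v$ cannot be merged, the right bag of $u$, together with $v$ and its bags, holds more than $\varepsilon a(u)$ observations. All of them arrived after $u$ and $u'$, so they lie in $(u,u')$. If $w$ is older than $u$, then $w=u'$. Otherwise (3) shows that at most $\varepsilon(a(u)-a(w))$ of them exceed $w$. This proves (4), and the mirror image holds as well.

*Step 3: Counting stored observations.* Let $\|\cdot\|$ denote the largest discrepancy between two measures over intervals. A *range* is a set of consecutive integers on which $\|\nu_a-\nu_{a'}\|\le\theta$. Let $N_t$ be the least number of ranges that partition $\{1,\dots,t\}$. We show that the number of stored observations is at most

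$$1+20\beta N_t/\varepsilon+240\sigma_n/\varepsilon.\tag{5}$$

Fix a range $[a_0,a_1]$ and put $\nu=\nu_{a_0}$. Let $u_1<u_2<\cdots$ be the descending observations whose ages lie in this range. Call $u_i$ *near* if its associated $w$ has $a(w)\ge a(u_i)/\beta$, and *far* otherwise. For near $u_i$, (4) gives $\nu((u_i,w))>\theta$. No point lies in more than two of these intervals, so at most $4\beta/\varepsilon$ of the $u_i$ are near.

Cut the list between $u_i$ and $u_{i+1}$ unless the ages of all stored observations decrease from $u_i$ to $u_{i+1}$. At each cut, $\nu((u_i,u_{i+1}))>\varepsilon/2$, for one of two reasons.

- If something in $(u_i,u_{i+1}]$ is older than $u_i$, apply the first part of (4) to $u_i$.
- Otherwise, let $z$ be the last observation in $(u_i,u_{i+1}]$ that is older than its left neighbor. Then $a(u_{i+1})\le a(z)<a(u_i)$, so $a(z)$ lies in the range. Apply the mirror image of (4) to $z$.

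There are therefore at most $3/\varepsilon$ pieces. Within a piece, the age falls by a factor $\beta$ over every two far observations. A piece thus contains at most $2(1+\log_\beta(a_1/a_0))$ far observations.

Summing over ranges gives at most $10\beta N_t/\varepsilon+6\ell/(\varepsilon\log\beta)$ descending observations. The older member of every adjacent pair is descending or is the mirror image of a descending observation. This proves (5).

*Step 4: There are usually few ranges.* Extend the sample by independent observations until its size is a power of two below $2n$. For each dyadic block $Q$ of times with $|Q|\ge2$, let $\Delta_Q$ be the distance between the empirical distributions of its two halves. This depends only on how the sorted halves interleave. The interleavings at all blocks correspond bijectively to the order of the whole sample, so the $\Delta_Q$ are independent.

The empirical distribution function of $k$ observations satisfies $P(\sup|\hat F-F|>x)\le2e^{-2kx^2}$ (Massart 1990). Hence $P(\Delta_Q>x)\le4e^{-|Q|x^2/16}$ and $E\exp(|Q|\Delta_Q^2/32)\le5$. By Markov's inequality,

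$$\sum_Q|Q|\Delta_Q^2\le64\beta n\tag{6}$$

outside an event of probability at most $5^{2n}e^{-2\beta n}\le e^{-\beta n}$. Assume (6) from now on.

Let $\Delta_{j,i}$ be the distance between the empirical distributions of the $i$th and $(i+1)$st dyadic blocks of length $2^j$. It is at most the sum of $\Delta_Q$ over the larger blocks on the tree path joining them. For fixed $j$, each $Q$ lies on at most three such paths. By the Cauchy–Schwarz inequality,

$$S:=\sum_{j,i}2^j\Delta_{j,i}\le3\sum_Q|Q|\Delta_Q\le48n\sqrt{\ell\beta}.$$

Put $K=\lceil7/\theta\rceil\le16\beta^2$. Let $v_j(t)$ be the sum of the $\Delta_{j,i}$ for which both blocks lie in $(t-2K2^j,t]$, and let $V_t=\sum_jv_j(t)$. Then $\sum_{t\le n}V_t\le2KS$.

Call $[K2^j,2K2^j)$ the $j$th *octave* of ages. Let $\bar\nu_j$ be the empirical distribution of the last block of length $2^j$ completed by time $t$. For $a\le t$ in the $j$th octave, complete blocks of that length cover all but a fraction $2/K$ of the last $a$ observations. Therefore

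$$\|\nu_a-\bar\nu_j\|\le v_j(t)+2/K,\qquad\|\bar\nu_{j+1}-\bar\nu_j\|\le v_j(t).$$

Consecutive octaves with $\sum_jv_j(t)\le1/K$ thus form a range.

Scan the octaves in order. Whenever the running sum would exceed $1/K$, set the current octave aside and restart the sum. At most $KV_t$ octaves are set aside. Each splits into $K$ ranges, because $\|\nu_a-\nu_{a'}\|\le(a'-a)/a'$ for $a<a'$. Treating ages below $K$ as singletons gives $N_t\le K+2K^2V_t$. Consequently,

$$\frac1n\sum_{t\le n}N_t\le K+4K^3S/n=O(\ell^{0.825}).$$

*Step 5: Accuracy.* By (5), a skip at time $t+1$ requires $N_t>\ell^{0.9}$. The number of skips is therefore $O(n\ell^{-0.075})$, which is at most $\varepsilon n$.

Estimate the rank of a stored $v$ by one plus the number of observations placed to its left. By (2), its mirror image and the bound on skips, the error is at most $2\varepsilon n$. By the bounds on the counters and on skips, every $r\le n$ is within $2\varepsilon n+1$ of some estimated rank. The total error is at most $4\varepsilon n+1\le5\varepsilon n$. □

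## 4 INSUFFICIENT STORAGE

**Proposition 3.** *Let $1\le s\le\sigma_n/100$. For every $s$-procedure, with probability at least*

$$\exp\left(-n\,(201s/\ell)^2\right),$$

*no observation held at the end lies in $(n^{-3},1-n^{-3})$.*

The proof constructs a family of misleading streams. They open an interval, the *hole*, which receives a slowly growing share of the observations. While the procedure holds something outside the hole, it has one fewer place for observations inside, and induction keeps the hole empty. If it commits all its storage to the hole, then everything it holds is recent. Recent observations can be moved to an edge at little cost in probability, and the construction starts again.

*Proof.* By conditioning on the seed, we may assume that the procedure is deterministic. A *stopped $k$-procedure* stops at a time $\tau\le n$ and may then raise a flag, both on the basis of its record. Let $C$ be the event that it raises the flag. Let $Z(\mu)$ be the event that nothing held at time $\tau$ lies in $(\mu,1-\mu)$. Put

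$$\lambda=\ell^2,\qquad\mu_k=n^{-3(s-k+1)},\qquad D(k,\kappa)=\ell^{25k}e^{50k/\sqrt\kappa}.$$

We show by induction on $k=0,\dots,s$ that, for every positive $\kappa\ge k\ell^{-4}$ and every stopped $k$-procedure,

$$E\left[e^{\kappa\tau}\left(1_{C^c}+e^{D(k,\kappa)}1_{C\cap Z(\mu_k)}\right)\right]\ge1.\tag{7}$$

For $k=s$ and $\kappa=(200s/\ell)^2$ we have $D(s,\kappa)\le\sqrt n$. Taking $\tau=n$ and always raising the flag then proves the proposition.

The case $k=0$ is trivial. Let $k\ge1$ and $\delta=2n\mu_{k-1}$. By a second induction on $N\le n$, we prove (7) for procedures with $\tau\le N$, with $Z((N+1)\delta)$ in place of $Z(\mu_k)$. This suffices because $(n+1)\delta\le\mu_k$. Denote the resulting variable in brackets by $\Pi$. If $\tau=0$ there is nothing to prove, so assume $\tau\ge1$.

*Step 1: The schedule.* Put

$$\rho=\frac{\kappa}{10k}\ge\frac{\ell^{-4}}{10},\qquad\kappa'=\kappa-5\rho,\qquad a^*=\ell^{-11}D(k,\kappa).$$

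Let $g(w)=1+w/8$ for $w\ge0$ and $g(w)=e^{w/8}$ for $w\le0$. Define the nonincreasing functions

$$\vartheta(a)=\min\left\{\pi/2,\ \sqrt\rho\,g(\log(a^*/a))\right\},\qquad y(a)=\sin^2\vartheta(a).$$

They have three properties. First,

$$y(a)\le\rho/\lambda\qquad\text{for }a\ge\lambda^4a^*.\tag{8}$$

Second, let $a\le b$, $\vartheta(b)<\pi/2$ and $r=\log(b/a)$. Then $\vartheta(a)-\vartheta(b)\le\sqrt\rho\,r/8$ and $\vartheta(a)/\vartheta(b)\le e^{r/8}$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ and $(\sin x)/x$ decreases on $(0,\pi)$,

$$\mathrm{kl}(y(a),y(b))\le\frac{4\sin^2(\vartheta(a)-\vartheta(b))\sin^2(\vartheta(a)+\vartheta(b))}{\sin^2(2\vartheta(b))}\le\frac{\rho r^2e^{r/4}}{16}.\tag{9}$$

Third, whenever $y(a)<1$,

$$a\ge\ell^{14}D\left(k-1,\frac{\kappa'}{1-y(a)}\right).\tag{10}$$

To check this, write $\vartheta=\vartheta(a)$ and use

$$\log(a^*/a)\le26\vartheta\sqrt{k/\kappa},\qquad\frac{k-1}{\sqrt{\kappa'}}\le\frac{k-1/2}{\sqrt\kappa},\qquad\cos\vartheta\le1-\frac{\vartheta^2}{3}.$$

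The logarithm of the ratio of the two sides of (10) is then at least $\kappa^{-1/2}(25-26\vartheta\sqrt k+25k\vartheta^2/3)$, which is positive.

Divide time into blocks $(t_j,t_{j+1}]$ of lengths $T_j$. Here $t_1=0$, the time $t_2$ is the first positive integer with $y(t_2)<1$, and $T_j=\lceil t_j/\ell^7\rceil$ for $j\ge2$. Put $y_1=1$, $y_j=y(t_j)$ for $j\ge2$, and $h_j=\lfloor(1-y_j)T_j\rfloor$. For $j\ge2$, also put

$$\kappa_j=\kappa'/(1-y_j),\qquad D_j=D(k-1,\kappa_j).$$

Note that $\kappa_j\ge(k-1)\ell^{-4}$. By (10), for $j\ge2$,

$$t_j\ge\ell^{14},\qquad T_j\le2t_j/\ell^7,\qquad D_j+3\lambda\le\rho T_j.\tag{11}$$

In particular, $y_j\le y(t/2)$ for every time $t$ in block $j$, including $j=1$.

*Step 2: A weighted trial run.* Feed the procedure an IID uniform sequence $Y_1,Y_2,\dots$. The hole in block $j$ is an open interval $H_j$. We take $H_1=H_2=(1/2,1)$. For $j\ge2$, we obtain $H_{j+1}$ by removing the fraction $\mu_{k-1}$ from each end of $H_j$.

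The run ends at the first time $\xi$ at which the procedure stops or holds $k$ observations in the current hole. If it has not stopped, we call this ending an *overflow*. Let $J$ be the block containing $\xi$.

Let $A_j$ be the event that exactly $h_j$ of the $T_j$ variables in block $j$ exceed $1/2$. For $j\le J$, put

$$\Gamma_j=P\left(A_j\mid Y_1,\dots,Y_{\min(\xi,t_{j+1})}\right)/P(A_j).$$

Put $W_1=1$. For $2\le j\le J$, let $\tau_j$ count the observations of the run that fall in $H_j$ during block $j$, and put

$$W_j=\begin{cases}e^{\kappa_j\tau_j+D_j}\,1\{\text{nothing held at time }t_{j+1}\text{ lies in }H_{j+1}\},&j<J,\\ e^{\kappa_j\tau_j},&j=J.\end{cases}$$

Let $\Lambda=\prod_{j\le J}\Gamma_jW_j$. We claim that

$$E\Lambda\ge1.\tag{12}$$

The first factor has mean one. Suppose that block $j\ge2$ is reached with all earlier factors positive, and condition on the past. Nothing held at time $t_j$ lies in $H_j$. Condition further on which variables of the block fall in $H_j$, and on the values of all the others. This determines whether $A_j$ occurs.

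The variables in $H_j$ remain IID uniform on $H_j$, and their comparisons with everything outside it are known. The procedure therefore acts on them as a stopped $(k-1)$-procedure. This inner procedure stops when the block or the run ends, raises its flag if $j<J$, and discards everything if it is about to hold $k$ observations. By the induction on $k$, the conditional mean of $W_j$ is at least one.

Since $W_j$ is known at time $\min(\xi,t_{j+1})$, we obtain, given only the past,

$$E[\Gamma_jW_j]=E[1_{A_j}W_j]/P(A_j)\ge1.$$

Iterated conditioning proves (12).

*Step 3: A change of variables.* The *type* of a run consists of $J$ and the manner of ending: flagged stop, unflagged stop or overflow. Put $y=\delta/2$ for a flagged stop, and $y=y_J$ otherwise.

Let $\varphi$ be the increasing map that sends $(0,1/2)$ linearly onto $(0,y)$, and $(1/2,1)$ linearly onto $(y,1)$. Set $X_t=\varphi(Y_t)$ for $t\le\xi$, with one exception. In block $J$, map $H_J$ linearly and increasingly onto the top fraction $\mu_{k-1}$ of $\varphi(H_J)$. If $J=1$ and $\Lambda>0$, only the map on $(0,1/2)$ is used. Let $\mathrm{Jac}$ be the product of the slopes at $Y_1,\dots,Y_\xi$.

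On $\{\Lambda>0\}$, nothing held at time $t_J$ lies in $H_J$. All comparisons, and hence all decisions, are therefore the same for $X$ as for $Y$. Let $\bar\Pi$ be the mean of $\Pi$ given that the stream begins with $X_1,\dots,X_\xi$. There are three cases.

- At an unflagged stop, $\bar\Pi=e^{\kappa\xi}$.
- At a flagged stop, the trimmed parts of the hole map within $n\mu_{k-1}$ of $y$ or of $1$. The observations held in $H_J$ map within $\delta$ of $1$. Thus $Z(\delta)$ holds, and $\bar\Pi=e^{\kappa\xi+D(k,\kappa)}$.
- At an overflow, everything held lies in $[1-\delta,1)$. Confine the remaining observations to $(0,1-\delta)$, which has probability at least $(1-\delta)^n\ge e^{-1}$. After rescaling, the continuation is a stopped $k$-procedure with horizon at most $N-1$. The induction on $N$ gives $\bar\Pi\ge e^{\kappa\xi-1}$.

For a fixed type, the maps are deterministic and injective, and $\xi$ is a stopping time. The change of variables formula gives

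$$E\Pi\ge E\left[\mathrm{Jac}\cdot\bar\Pi;\ \Lambda>0\text{ and the run has that type}\right].$$

Average these inequalities over the types. Use weight $q=1-1/n$ for an unflagged stop with $J=1$, and $q=1/(3n^2)$ for each of the fewer than $3n$ other types. By (12), it remains to prove that, on $\{\Lambda>0\}$,

$$\log\Lambda-\log\mathrm{Jac}-\log q\le\log\bar\Pi.\tag{13}$$

*Step 4: Verification of (13).* Suppose first that $J=1$. Then $\Lambda=2^\xi$, $\mathrm{Jac}=(2y)^\xi$, and there is no overflow. For an unflagged stop, the left side of (13) is at most $2/n\le\kappa\xi$. For a flagged stop, (8) bounds it by

$$\lambda\xi+3\ell\le2\lambda^5a^*+\rho\xi+3\ell\le\kappa\xi+D(k,\kappa).$$

Now let $J\ge2$. The definitions give $\log(1/y)\le\lambda$. In a block $j<J$, the contribution of $\log\Gamma_j$ minus the logarithms of the slopes is

$$-\log\left[\binom{T_j}{h_j}(1-y)^{h_j}y^{T_j-h_j}\right].$$

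For $j=1$ this equals $T_1\mathrm{kl}(1,y)$. For $j\ge2$ it is at most

$$\log(T_j+1)+T_j\,\mathrm{kl}(1-h_j/T_j,\,y)\le T_j\,\mathrm{kl}(y_j,y)+3\lambda,$$

because rounding $h_j$ down adds at most $1+\log T_j+\log(1/y)$. Also, $\tau_j\le h_j$, so $\log W_j\le\kappa'T_j+D_j$.

In block $J$ we have $\Gamma_J\le2^{T_J}$ and $\log W_J\le\kappa'T_J$. Every slope used there is at least $e^{-\lambda}$. For observations above $1/2$ this holds because their presence forces $h_J\ge1$, and hence $1-y\ge1/n$. Block $J$ therefore contributes at most $(\kappa'+\lambda+1)T_J\le\rho t_J$, by (11). Finally, $-\log q\le3\ell\le\rho t_J-1$.

Using (11) again, the left side of (13) is at most

$$(\kappa'+3\rho)t_J-1+\sum_{j<J}T_j\,\mathrm{kl}(y_j,y).\tag{14}$$

For an unflagged stop or an overflow, $y=y_J\le y_j\le y(t/2)$ at each time $t$ in block $j$. By (9), with $r=\log(2t_J/t)$, the sum in (14) is at most

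$$\frac{2\rho t_J}{16}\int_0^\infty r^2e^{-3r/4}\,dr\le\rho t_J.$$

For a flagged stop, $\mathrm{kl}(y_j,y)\le\lambda y_j+\delta$. By (8), the sum is then at most $2\lambda^5a^*+2\rho t_J$.

Since $\kappa'+5\rho=\kappa$, $t_J\le\xi$ and $2\lambda^5a^*\le D(k,\kappa)$, inequality (13) holds in every case. □

For larger storage, we apply this result in several intervals at once.

**Proposition 4.** *Let $M\le\ell$ be a positive integer, and let $s<M\lfloor\sigma_n/100\rfloor$. For every $s$-procedure, with probability at least $(2M)^{-n}$ there are at least $n/(2M)$ consecutive ranks none of which is held at the end.*

*Proof.* Again fix the seed. Put $s_0=\lfloor\sigma_n/100\rfloor$ and $\kappa=(200s_0/\ell)^2=o(1)$.

A *history* of a single stream lists its comparison outcomes and retention decisions. Give a terminal history of length $\tau$ the weight $e^{\kappa\tau+\sqrt n}$ times the probability that its outcomes and $Z(n^{-3})$ occur under its decisions.

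For a history $\chi$ that is empty or ends with an outcome, let $V(\chi)$ be the least total terminal weight over all ways of continuing as a stopped $s_0$-procedure. By (7), $V(\emptyset)\ge1$. By definition, $V(\chi)$ is at most the weight obtained from any permitted decision to stop. It is also at most the sum of $V$ over the next outcomes after any permitted decision to continue.

Cut $(0,1)$ into $M$ equal cells. Some cell always holds fewer than $s_0$ stored observations. Consider only streams in which each observation falls in the first such cell. Each cell then has a history with storage at most $s_0$, and these histories determine the record of the procedure. The probability of a joint history is $M^{-n}$ times the product of the probabilities for the cells.

Sum the product of the $M$ values of $V$ over all joint histories. This sum starts at one or more and cannot decrease as observations arrive. At the end it is at most the corresponding sum of products of terminal weights. Hence, with probability at least

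$$M^{-n}e^{-\kappa n-M\sqrt n}\ge2(2M)^{-n},$$

everything held lies within $n^{-3}/M$ of a cell endpoint.

The probability that more than $n/2$ observations lie that close to endpoints is at most $2^n(2n^{-3})^{n/2}\le(2M)^{-n}$. Outside this event, the central part of some cell contains at least $n/(2M)$ observations. □

Taking $M=\lfloor1/(21\varepsilon)\rfloor$ shows that the storage in Proposition 2 is optimal up to an absolute constant whenever $\varepsilon\le1/21$.

## 5 QUANTILE SELECTION

Call an instance *regular* if its distribution functions are continuous and the interval $\{x:0<F_i(x)<1\}$ is the same for all $i$. Normal populations are an example. The following theorem holds for every fixed allocation with positive fractions.

**Theorem 1.**

*(a) If $s_n/\sigma_n\to\infty$, some ranking procedure with storage $s_n$ satisfies $-n^{-1}\log P(IS)\to G(F)$ at every instance $F$.*

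*(b) If $s_n/\sigma_n$ does not tend to infinity, every ranking procedure with storage $s_n$ has rate strictly below $G(F)$ at some instance $F$.*

*(c) Suppose $s_n\le\sigma_n/101$ for all large $n$. Given two regular instances with different sets $\mathscr A$, every ranking procedure with storage $s_n$ has rate zero at one or both of them.*

*Proof.* (a) Apply Proposition 2 to each population, with $\varepsilon_n\to0$ slowly enough that the storage fits. Outside an event whose probability decays faster than every exponential, estimate $i$ lies between two order statistics of ranks $\alpha_in_i+o(n)$. The event IS is monotone in each estimate. Proposition 1 applies to both resulting bounds on $P(IS)$.

(b) Pass to a subsequence on which $s_n/\sigma_n$ is bounded. Write $N=n_m$, $\alpha=\alpha_m$ and $N'=\lfloor\min\{\alpha,1-\alpha\}N\rfloor$. Apply Proposition 4, with a fixed large $M$, to the first $N'$ observations of population $m$. For some deterministic $r$, with probability at least $(2M)^{-N}/N$, a block of at least $N'/(2M)$ discarded ranks has middle rank $r$.

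Now require that the next $\lceil\alpha N\rceil-r$ observations lie below all of the first $N'$, and that the remaining ones lie above them all. This event has probability at least $3^{-N}$ and is independent of the order of the first $N'$. It moves the middle of the discarded block to rank $\lceil\alpha N\rceil$.

Hence there are constants $\gamma>0$ and $K<\infty$ for which the following holds along a further subsequence. With probability at least $e^{-KN}$, the returned rank is at least $(\alpha+\gamma)N$; or, with that probability, it is at most $(\alpha-\gamma)N$.

Consider the first case. Let $F_m$ put mass $1-\eta$ uniformly on $(0,1)$ and mass $\eta$ uniformly on $(4,5)$. Let $F_{m+1}$ be uniform on $(2,3)$. Let the populations before $m$ be uniform on $(-1,0)$, and those after $m+1$ uniform on $(5,6)$. The order of the sample is independent of its order statistics, so

$$P(IS)\ge e^{-KN}\eta^{(1-\alpha-\gamma)N+1}.$$

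On the other hand, for small $\eta$,

$$G(F)=p_m\,\mathrm{kl}(\alpha,1-\eta)\ge p_m\big((1-\alpha)\log(1/\eta)-\log2\big).$$

The rate is therefore below $G(F)$ once $\eta$ is small enough. In the second case, exchange the two masses of $F_m$ and argue in the same way.

(c) Name the instances $F$ and $F'$, and choose $i$ that belongs to $\mathscr A$ under $F$ but not under $F'$. By Proposition 3, the uniform variable behind estimate $i$ lies within $n_i^{-3}$ of $0$ or $1$ with probability $e^{-o(n)}$. Along a subsequence, this holds for one fixed endpoint.

Suppose the endpoint is $1$, and work under $F$. By regularity, each observation from another population falls below $F_i^{-1}(1-n_i^{-3})$ with probability tending to one. All of them do so with probability $e^{-o(n)}$, independently of population $i$. Population $i$ is then rejected, so the rate is zero. If the endpoint is $0$, the same argument under $F'$ makes the procedure select $i$. □

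### 5.1 Comparing across populations

A procedure may order the quantiles without estimating them. A *joint procedure with storage $s_n$* draws the $n_i$ observations in a sequence fixed in advance and runs one $s_n$-procedure on the merged stream. It knows the population of each observation, and may base its selection on the record in any way.

**Theorem 2.**

*(a) If $s_n\to\infty$, some joint procedure with storage $s_n$ has rate at least $G(F)/2$ at every instance.*

*(b) Suppose all $\alpha_i$ equal $\alpha\ne1/2$, and $s_n\le\sigma_n/101$ for all large $n$. For every joint procedure with storage $s_n$ and every $\gamma>0$, there is an instance with $0<G(F)<\infty$ at which the rate is at most*

$$\left(\frac1{2\max\{\alpha,1-\alpha\}}+\gamma\right)G(F).$$

*Proof.* (a) Put $b=\min\{s_n,\lfloor\sqrt n\rfloor\}$ and run $\lfloor n/b\rfloor$ rounds. Each round stores $\lfloor bp_i\rfloor$ observations from population $i$ and selects by sample quantiles. Return the most frequent selection, ignoring any remaining observations.

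For any $G'<G(F)$, Proposition 1 shows that a round errs with probability at most $e^{-bG'}$ when $n$ is large. An incorrect final selection requires at least half of the rounds to err. Its probability is therefore at most $(2e^{-bG'/2})^{\lfloor n/b\rfloor}$.

(b) Reflection exchanges $\alpha$ with $1-\alpha$ and $m$ with $d-m$ for the instances used below, so assume $\alpha<1/2$. Choose two populations, called $X$ and $Y$. Make $m-1$ of the others uniform on $(-1,0)$ and the rest uniform on $(7,8)$.

End *phase one* when the fractions $x$ and $y$ already drawn of the samples from $X$ and $Y$ first satisfy $x+y\ge1$. Along a subsequence we can name the two populations so that $x\ge y$. Then $x\ge1/2$ and $y\le1/2+o(1)$.

Let $C_r=(r-1,r)$. Define two instances, uniform within each cell, by the following masses, where $c=(1-\eta')/3$.

| | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ | $C_6$ | $C_7$ |
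|---|---|---|---|---|---|---|---|
| $X$ under $F$ | $\eta$ | $1-3\eta$ | 0 | $\eta$ | 0 | $\eta$ | 0 |
| $Y$ under $F$ | 0 | 0 | $1/2$ | 0 | 0 | 0 | $1/2$ |
| $X$ under $F'$ | $\eta'$ | 0 | 0 | $c$ | $c$ | $c$ | 0 |
| $Y$ under $F'$ | 0 | 0 | $1-\eta$ | 0 | 0 | 0 | $\eta$ |

Choose $\eta$ small, and then $\eta'$ sufficiently small. The correct selection contains $X$ under $F$ and $Y$ under $F'$, and (1) gives

$$G(F)=p_X\,\mathrm{kl}(\alpha,1-2\eta),\qquad G(F')=p_Y\,\mathrm{kl}(\alpha,1-\eta).\tag{15}$$

We couple two artificial streams. In both, $Y$ is uniform on $C_7$ during phase one. After phase one, $Y$ is uniform on $C_3$ and $X$ is uniform on $C_4$.

Generate the $N=xn_X$ phase-one observations of $X$ from IID uniform variables, and put $\mu=N^{-3}$. Map $(0,\mu)$ onto $C_1$ and $(1-\mu,1)$ onto $C_6$. Map $(\mu,1-\mu)$ onto $C_2$ in the first stream and onto $C_5$ in the second. All these maps are linear and increasing.

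The two records agree during phase one. Condition on the observations of the other populations and apply Proposition 3. With probability $e^{-o(n)}$, every observation of $X$ held at the end of phase one lies in $C_1\cup C_6$. On this event the records agree to the end, and the common selection is wrong for $F$ or for $F'$. Along a further subsequence, either the first stream produces an error for $F$ with probability $e^{-o(n)}$, or the second does so for $F'$.

For large $n$, the likelihood ratio of $F$ to the first stream is at least $2^{-n}\eta^{n_X/2}$. The likelihood ratio of $F'$ to the second is at least $4^{-n}\eta^{yn_Y}$. The rate at $F$ is therefore at most $\tfrac12p_X\log(1/\eta)+\log2$, or the rate at $F'$ is at most $\tfrac12p_Y\log(1/\eta)+\log4$. After division by (15), both bounds tend to $1/(2(1-\alpha))$ as $\eta\to0$. □

## 6 CONCLUDING REMARKS

For comparison-based ranking procedures, the large deviations rate of quantile selection is attainable on all instances exactly when the storage grows faster than $\log n/\log\log n$. A small constant multiple of that quantity does not even ensure exponential decay. At such storage, provided it still tends to infinity, the best fraction of the rate that a joint procedure can guarantee tends to one half as the common quantile level tends to zero.

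The results are asymptotic, and the constants are too crude to guide practice. The lower bounds do not cover procedures that compute with the numerical values of observations, which can behave differently (Gupta, Singhal, and Wu 2024). Theorem 2 does not cover adaptive sampling, does not determine the exact fraction for a fixed $\alpha$, and leaves open whether the median suffers any loss. We have also not shown that the dependence on $s$ in Proposition 3 is the best possible.
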